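\documentclass[10pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mX}{\mathcal{X}}
\def\a{\alpha}
\def\b{\beta}
\def\d{\delta}
\def\g{\gamma}
\def\l{\lambda}
\def\th{\theta}
\def\e{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Lower bounds on the likelihood gap of the Mean Field Games model for Bernoulli and Categorical mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aquilanti, Cacace, Camilli and De Maio proposed to fit a mixture of Bernoulli or categorical distributions by solving a Mean Field Games system with an entropy parameter $\e$. For $\e=0$ and suitably normalized quadratic costs, the maximum likelihood estimators are solutions. We show that, for the same costs, this property can fail even approximately, however small $\e>0$ is. We first give one data set in $\{0,1\}^8$ on which all the solutions with nine populations, for all $\e>0$, miss the maximum likelihood by a fixed amount. Then, for each $\e>0$, we construct high-dimensional data on which the components of every solution are on average almost uniform, provided that the number $K$ of populations is small compared with the sample size and $\log K$ is small compared with the dimension. For variables with $S$ states, the worst-case loss of the best solution, in log-likelihood per observation and coordinate, is at least $\log\min(K,S)-\min(K,S)/(2\max(K,S))$ when $K\ge2$. Its supremum over $K$ is exactly $\log S$, for every $\e>0$.
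\end{abstract}

\noindent
{\footnotesize \textbf{AMS-Subject Classification:} 62H30, 49N80, 91A16, 41A30}.

\section{Introduction}
A finite mixture of categorical distributions is a probability measure
\begin{equation}\label{eq:mix}
\pi(x)=\sum_{k=1}^K\a_k\pi_k(x),\qquad \pi_k(x)=\prod_{d=1}^D\pi_k^d(x^d),\qquad x\in\{1,\dots,S\}^D,
\end{equation}
the Bernoulli case being $S=2$. Its fit to a data set $\mX=\{x_1,\dots,x_N\}$ is measured by the log-likelihood per observation and coordinate
\begin{equation}\label{eq:L}
L=\frac1{ND}\sum_{n=1}^N\log\pi(x_n).
\end{equation}
We always have $L\le0$, and the uniform distribution, which ignores the data, has $L=-\log S$. The maximum $L_K^*$ of $L$ over the mixtures \eqref{eq:mix} is attained at a fixed point of the Expectation-Maximization (EM) algorithm \cite{dlr}.

In \cite{source}, following their work \cite{continuous} on continuous data, Aquilanti, Cacace, Camilli and De Maio determine the parameters of \eqref{eq:mix} through a Mean Field Games (MFG) system with $K$ populations (see \cite{hmc,ll} for this theory and \cite{gms} for finite state spaces). The cost of an agent contains an entropy term with a coefficient $\e$. Their two main results concern different values of $\e$. For $\e=0$ and $S=2$, the solutions are the mixtures which satisfy the likelihood equations \cite[Proposition 3.1]{source}. For $\e>0$, the case used in their computations, a solution always exists \cite[Theorem 4.2]{source}. The limit $\e\to0$ is discussed in \cite[Remark 4.3]{source}.

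One would like to join these results and prove that, for small $\e$, \emph{some} solution has almost maximal likelihood. Existence alone says little in this respect, since there is always a solution whose $K$ components coincide. We show that such an improvement is impossible, and we measure how badly it fails. We use the quadratic costs of \cite{source}, normalized so that $\e=0$ gives the EM equations.

Our first example is a single data set in $\{0,1\}^8$ whose empirical distribution is exactly a mixture of nine Bernoulli distributions. For $K=9$, every solution has $L\le L_9^*-c_0$, with $c_0>0$ independent of $\e>0$ (Theorem \ref{thm:bern}). Hence no maximum likelihood estimator is a vanishing entropy limit.

Our second construction shows that, if the data may depend on $\e$, the loss can be almost total. The data are a large sample from a finite mixture in high dimension. For every $K\le\min(c_0N,e^{c_0D})$, the true number of components included, every solution has components which are on average almost uniform (Theorem \ref{thm:cat}). Let $\Delta(\e,K,S)$ be the supremum, over all data sets in all dimensions, of the difference between $L_K^*$ and the log-likelihood of the best solution. Then $\Delta(0,K,S)=0$, while for every $\e>0$ and $K,S\ge2$ we obtain
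\begin{equation}\label{eq:intro}
\log\min(K,S)-\frac{\min(K,S)}{2\max(K,S)}\ \le\ \Delta(\e,K,S)\ \le\ \min(\log S,\ \log K+\Lambda_\e),
\end{equation}
where $\Lambda_\e\to0$ as $\e\to0$ for fixed $S$ (Theorem \ref{thm:gap}). For Bernoulli mixtures this gives $\log2-1/K\le\Delta\le\log2$. The lower bounds apply to all the solutions, so they do not depend on the algorithm or on its initialization. They are worst-case results: the dimension required in Theorem \ref{thm:cat} is very large, and we do not estimate it.

To our knowledge, no bound of this kind was known for the model of \cite{source}. The quantity $\Delta$ is an additive version of the price of stability \cite{pos}. The closest questions that we know of arise in the communication games of Crawford and Sobel \cite{cs}. A data point may be regarded as a sender, its cluster as a message, and the entropy term as a small bias of the receiver. When the states form an interval, under the usual assumptions, the loss of the best equilibrium vanishes with the bias \cite{spector,dilme}. Restrictions on the equilibria in several dimensions are found in \cite{lr,kgy}, and Filipovich \cite{fil} observed that on a circle a larger bias can give more informative equilibria.

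Both our examples are built on a circle. We cannot choose the preferences of the players, which are fixed by the model, so the obstruction has to be encoded in the data. We let the weight of a cluster and its entropy penalty oscillate out of phase along the circle. This produces a drift of constant sign, in analogy with the ratchet of B\"uttiker \cite{butt}. Since the drift is very weak, the main difficulty is to make the likelihood flat enough along the circle that it cannot stop the drift. In the second construction this must be done for all possible clusters at once.

Section \ref{sec:model} recalls the model and reduces it to a fixed point problem. Section \ref{sec:bern} contains the Bernoulli example, and Section \ref{sec:cat} the high-dimensional construction. In Section \ref{sec:sharp} we prove \eqref{eq:intro} and show that a change in the responsibilities reduces the gap to at most $\Lambda_\e$. The approximation result needed in Section \ref{sec:cat} is proved in Appendix \ref{sec:app}.

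\section{A short review of the Mean Field Games model and of the likelihood}\label{sec:model}
Let $\cS=\{1,\dots,S\}$, let $\mS\subset\R^S$ be the probability simplex, $T_1,\dots,T_S$ its vertices and $\bar\pi=(1/S,\dots,1/S)$. Logarithms of vectors are taken componentwise and $H(p)=-p\cdot\log p$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm. A data set may contain repeated points.

\subsection*{The Mean Field Games system}
The responsibilities and the weighted frequencies of a mixture are
\begin{equation}\label{eq:resp}
\g_k(x)=\frac{\a_k\pi_k(x)}{\pi(x)},\qquad
\th_k^d=\frac{\sum_n\g_k(x_n)T_{x_n^d}}{\sum_n\g_k(x_n)}\in\mS .
\end{equation}
The system of \cite{source} is
\begin{equation}\label{eq:MFG}
\left\{
\begin{array}{l}
\displaystyle V_k^d(i)=\min_{P_i\in\mS}\sum_{j}P_{ij}\big(c(P_{ij})+\e\log P_{ij}+F(i,\th_k^d)+V_k^d(j)\big)-\l_k^d,\\[10pt]
\pi_k^d(i)=\sum_jP_{ji}\pi_k^d(j),\qquad \pi_k^d\in\mS,\qquad\sum_iV_k^d(i)=0,\\[6pt]
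\a_k=\frac1N\sum_n\g_k(x_n),
\end{array}\right.
\end{equation}
where $P$ in the second line is the minimizer in the first. We take all the weights positive, since $\th_k^d$ is undefined for an empty population. The costs are
\begin{equation}\label{eq:costs}
c(p)=-\frac{1-p}2,\qquad F(i,\th)=\frac\kappa2\,|\th-T_i|^2,\qquad\kappa>0 .
\end{equation}
The Bernoulli system of \cite[Section 3]{source} corresponds to $S=2$ and $\kappa=1$, and the cost written in \cite[Sections 4 and 5]{source} to $\kappa=2$. For $\th\in\R^S$ set
\begin{equation}\label{eq:G}
G(\th)=\mathop{\rm argmax}_{p\in\mS}\Big\{\kappa\,\th\cdot p-\frac12|p|^2+\e H(p)\Big\},\qquad \ell(\th)=\log G(\th).
\end{equation}

\begin{lemma}\label{lem:reduce}
A mixture is part of a solution of \eqref{eq:MFG} if and only if
\begin{equation}\label{eq:fixed}
\a_k=\frac1N\sum_n\g_k(x_n),\qquad\pi_k^d=G(\th_k^d)\qquad\text{for all }k,d .
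\end{equation}
If $\e>0$, then $G(\th)$ is the unique positive $p\in\mS$ for which
\begin{equation}\label{eq:foc}
p(i)+\e\log p(i)-\kappa\th(i)\quad\text{does not depend on }i .
\end{equation}
In this case $\ell$ is real analytic on $\R^S$, and there is a smooth function $\psi$ such that
\begin{equation}\label{eq:exact}
w\cdot\ell(\th)=w\cdot\nabla\psi(\th)\qquad\text{whenever }\textstyle\sum_iw(i)=0 .
\end{equation}
\end{lemma}
\begin{proof}
Once $F(i,\th)$ is taken out of the minimum in \eqref{eq:MFG}, the minimization problem does not depend on $i$. So the first equation amounts to $V(i)=-\kappa\th(i)+{\rm const}$, together with a formula for $\l$. All the rows of $P$ are then equal to $G(\th)$, and so is the invariant distribution. This proves \eqref{eq:fixed}.

For $\e>0$ the maximizer in \eqref{eq:G} is positive, \eqref{eq:foc} is its optimality condition, and the Hessian is negative definite. Analyticity follows from the implicit function theorem. If $\Omega(\th)$ is the maximal value, then $\nabla\Omega=\kappa G$. Hence $\psi=(\kappa|\th|^2/2-\Omega/\kappa)/\e$ has gradient $(\kappa\th-G)/\e$, and \eqref{eq:exact} follows from \eqref{eq:foc}.
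\end{proof}

From now on, a solution is a mixture satisfying \eqref{eq:fixed}. For $\e=0$, $G(\th)$ is the Euclidean projection of $\kappa\th$ on $\mS$. Therefore the normalization for which \eqref{eq:fixed} becomes the EM fixed point equation is $\kappa=1$, for every $S$. Section \ref{sec:cat} covers every $\kappa>0$.

\subsection*{The log-likelihood}
If $\pi(x)>0$ and $\g'$ is any probability vector, then
\begin{equation}\label{eq:jensen}
\sum_k\g'_k\log\pi_k(x)-\sum_k\g'_k\log\frac{\g'_k}{\a_k}\ \le\ \log\pi(x)\ \le\ \sum_k\g_k(x)\log\pi_k(x).
\end{equation}
The first inequality is Jensen's (see \cite{nh}). It is an equality for $\g'=\g(x)$, which gives the second. For a positive $p\in\mS$ and $\e>0$, set
\[
R(p)=\frac12\sum_i\Big(\log p(i)-\frac1S\sum_j\log p(j)\Big)^2,\qquad
\Lambda_\e=\e+\frac{\e S}2\log^2\Big(S+\frac S\e\Big).
\]
For $\th\in\mS$, the entries of $p=(\th+\e\bar\pi)/(1+\e)$ are at least $(S+S/\e)^{-1}$, and so
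\begin{equation}\label{eq:smooth}
p(i)\,e^{-\e R(p)}\ge\th(i)\,e^{-\Lambda_\e},\qquad i\in\cS .
\end{equation}

\begin{lemma}\label{lem:form}
Let $\kappa=1$ and $\e>0$. For every $\th\in\mS$,
\begin{equation}\label{eq:trivial}
\th\cdot\ell(\th)\ge\max\big(-\log S,\ -H(\th)-\Lambda_\e\big).
\end{equation}
Moreover, on the manifold of the positive parameters $(\a_k,\pi_k^d)$, the solutions are exactly the points at which
\begin{equation}\label{eq:form}
{\rm d}L=\e\,\omega,\qquad\text{where}\quad\omega=\frac1D\sum_{k,d}\a_k\,{\rm d}R(\pi_k^d).
\end{equation}
\end{lemma}
\begin{proof}
Write $p(i)=e^{z_i}/\sum_je^{z_j}$ with $\sum_iz_i=0$. The function $\th\cdot\log p-\e R(p)$ is strictly concave in $z$, with gradient $\th-p-\e z$. By \eqref{eq:foc}, its only critical point is $G(\th)$, which is thus its maximizer. Comparison with $\bar\pi$ and with the vector in \eqref{eq:smooth} gives \eqref{eq:trivial}.

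The part of \eqref{eq:form} which concerns the weights says that $\sum_n\g_k(x_n)/\a_k$ does not depend on $k$. This is the first equation in \eqref{eq:fixed}. When it holds, the differential of $L$ with respect to $\pi_k^d$ is $D^{-1}\a_k\,\th_k^d\cdot{\rm d}\log\pi_k^d$, and the rest of \eqref{eq:form} says that $\pi_k^d=G(\th_k^d)$.
\end{proof}

The form $\omega$ is not closed, because of the factors $\a_k$. Both our constructions exploit this fact.

\section{A lower bound for Bernoulli mixture models with fixed data}\label{sec:bern}
In this section $S=2$, $\kappa=1$, $D=8$ and $K=9$. The states are $0$ and $1$, and we identify $\pi_k^d$ with $\mu_k^d=\pi_k^d(1)$, so that $R=\frac14\log^2\frac{\mu}{1-\mu}$. We construct a data set whose maximum likelihood estimators form a closed curve along which $\omega$ never vanishes. Spaces of decompositions with the homotopy type of a circle were found for two categorical variables in \cite{msv}. The rank argument used below is a standard tool for latent class models, see \cite{amr}.

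For $z\in[1,2]^2$ let
\[
\mu(z)=\Big(z_1-1,\ z_2-1,\ \frac{z_1}{z_1+z_2},\ \frac{z_1}{z_1+z_2}\Big)\in[0,1]^4 .
\]
Consider the circle $z(t)=z^0+r(\cos t,\sin t)$, where $z^0=(7/4,3/2)$ and $r\in(0,1/4)$ is rational. Let $\pi^t$ be the Bernoulli distribution on $\{0,1\}^8$ with parameters $(\mu(z(t)),\mu(z(t)))$, and let $w(t)=(z_1(t)+z_2(t))^4$. Denoting by $\langle\cdot\rangle$ the mean over $t\in[0,2\pi]$, we define
\[
p^*(x)=\frac{\langle w(t)\pi^t(x)\rangle}{\langle w\rangle},\qquad x\in\{0,1\}^8 .
\]
Each $w(t)\pi^t(x)$ is a positive trigonometric polynomial of degree at most $8$ with rational coefficients. So $p^*$ is positive and rational, and we fix a data set $\mX_r$ with empirical distribution $p^*$.

The mean of such a polynomial equals its average over any nine equally spaced points. Hence, for every $t$, the mixture with parameters
\[
\xi(t):\qquad\a_k=\frac{w(t_k)}{9\langle w\rangle},\qquad\pi_k=\pi^{t_k},\qquad t_k=t+\frac{2\pi k}9,\qquad k=1,\dots,9,
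\]
is equal to $p^*$. The maximizers of $L$ are therefore exactly the mixtures equal to $p^*$.

\begin{lemma}\label{lem:circle}
Up to the order of the components, the maximizers of $L$ are the points $\xi(t)$. The kernel of the Hessian of $L$ at $\xi(t)$ is spanned by $\xi'(t)$.
\end{lemma}
\begin{proof}
For $\mu\in[0,1]^4$ let $A(\mu)\in\R^{16}$ be the Bernoulli distribution with parameters $\mu$. Through $A$, the linear forms on $\R^{16}$ correspond to the functions of $\mu$ which are affine in each variable. If we evaluate these functions at $\mu(z)$ and multiply by $(z_1+z_2)^2$, we obtain the space $\cW$ spanned by the ten monomials
\[
z_1^2,\ z_1z_2,\ z_2^2,\quad z_1^3,\ z_1^2z_2,\ z_1z_2^2,\ z_2^3,\quad z_1^3z_2,\ z_1^2z_2^2,\ z_1z_2^3 .
\]
An element of $\cW$ which vanishes on the circle has the form $Qq$, where $Q(z)=|z-z^0|^2-r^2$ and $\deg q\le2$. Since $Q(0)\ne0$, $q$ is homogeneous of degree two. Since $z_1^4$ and $z_2^4$ do not occur, $q$ is a multiple of $z_1z_2$. Conversely, $z_1z_2Q\in\cW$. So the restriction of $\cW$ to the circle has dimension $9$, and it consists of all the trigonometric polynomials of degree at most $4$. In particular, the span $E$ of the vectors $A(\mu(z(t)))$ has dimension $9$.

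Three linear forms vanishing on $E$ are given by
\[
e_1=\mu^3-\mu^4,\qquad e_2=\mu^3(1+\mu^2)-(1-\mu^3)(1+\mu^1)
\]
(superscripts are indices), and by a function $e_3$ such that $(z_1+z_2)^2e_3(\mu(z))=z_1z_2Q(z)$. In $[0,1]^4$, the equations $e_1=e_2=0$ define the surface $\{\mu(z)\}$ as a graph over $(\mu^1,\mu^2)$. On this surface $e_3$ vanishes only along the circle, and to first order. Thus $e_1=e_2=e_3=0$ defines the curve $\{\mu(z(t))\}$, and the three gradients are independent along it.

Split the eight coordinates into two groups of four. Then $p^*$ becomes a positive semidefinite $16\times16$ matrix with range $E$. A mixture equal to $p^*$ gives $p^*=\sum_{k=1}^9\a_kA_k\otimes B_k$, where $A_k$ and $B_k$ are the two halves of $\pi_k$. As the rank is $9$, all the $\a_k$ are positive and both $(A_k)$ and $(B_k)$ are bases of $E$. So both halves of $\mu_k$ lie on the curve.

The distribution $p^*$ is invariant under the exchange of the coordinates $1$ and $5$, and under that of $2$ and $6$. Hence $e_2=0$ still holds after either exchange. Since $0<\mu_k^3<1$, we get $\mu_k^5=\mu_k^1$ and $\mu_k^6=\mu_k^2$, that is, $\pi_k=\pi^{t_k}$ for some $t_k$. Set $\nu_k=\a_k\langle w\rangle/w(t_k)$. The functions $w(t)\pi^t(x)$ span all products of two trigonometric polynomials of degree at most $4$. Therefore the equality $\pi=p^*$ means that
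\begin{equation}\label{eq:quad}
\sum_{k=1}^9\nu_k=1,\qquad\sum_{k=1}^9\nu_ke^{{\rm i}jt_k}=0\quad\text{for }1\le|j|\le8 .
\end{equation}
So the square matrix $(\sqrt{\nu_k}\,e^{{\rm i}jt_k})$, with $1\le k\le9$ and $0\le j\le8$, is unitary. The orthonormality of its rows gives $\nu_k=1/9$ and shows that the $t_k$ are equally spaced. This proves the first claim.

At $\xi(t)$, the Hessian of $L$ is the quadratic form $-\frac18\sum_x\dot\pi(x)^2/p^*(x)$, where a dot denotes a first variation. Suppose that $\dot\pi=0$. Applying $e_i$ to the first factor, we get $\sum_k\a_ke_i(\dot A_k)B_k=0$, and so $e_i(\dot A_k)=0$ for all $i,k$. The same holds for $\dot B_k$, and also after the two exchanges of coordinates. Hence both halves of $\dot\mu_k$ are tangent to the curve, with the same velocity $\dot t_k$. The linearization of \eqref{eq:quad} now gives
\[
a_j+{\rm i}j\,b_j=0\quad(|j|\le8),\qquad a_j=\sum_k\dot\nu_ke^{2\pi{\rm i}jk/9},\quad b_j=\frac19\sum_k\dot t_ke^{2\pi{\rm i}jk/9}.
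\]
We have $a_0=0$, and the equations for $j$ and $j-9$ give $a_j=b_j=0$ for $1\le j\le8$. Thus $\dot\nu_k=0$ and all the $\dot t_k$ are equal.
\end{proof}

\begin{lemma}\label{lem:drift}
If $r$ is small enough, then $\omega(\xi'(t))<0$ for every $t$.
\end{lemma}
\begin{proof}
Up to a positive factor, $\omega(\xi'(t))$ is the average over $t_1,\dots,t_9$ of the function $w(t)\frac{d}{dt}\widetilde R(z(t))$, where
\[
\widetilde R(z)=\frac12\log^2\frac{z_1-1}{2-z_1}+\frac12\log^2\frac{z_2-1}{2-z_2}+\log^2\frac{z_1}{z_2}.
\]
In the expansion of this function in powers of $r$, the terms of order at most two are trigonometric polynomials of degree at most two. Their averages over the nine points are thus equal to their means. The constant part of $w$ multiplies a derivative and does not contribute. So the average is
\[
2\Big(\frac{13}4\Big)^3r^2\,\big(\partial_2\widetilde R(z^0)-\partial_1\widetilde R(z^0)\big)+O(r^3),
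\]
uniformly in $t$. Finally, $\partial_1\widetilde R(z^0)>0>\partial_2\widetilde R(z^0)$.
\end{proof}

\begin{theorem}\label{thm:bern}
Let $r$ be a sufficiently small positive rational number. There is $c_0>0$ such that, for the data set $\mX_r\subset\{0,1\}^8$ and for every $\e>0$, every solution of \eqref{eq:MFG}-\eqref{eq:costs} with $\kappa=1$ and $K=9$ satisfies $L\le L_9^*-c_0$.
\end{theorem}
\begin{proof}
Otherwise there are $\e_n>0$ and corresponding solutions $\xi_n$ with $L(\xi_n)\to L_9^*$. We use the coordinates $(\a,\mu)$. By compactness and Lemma \ref{lem:circle}, after reordering the components, the distance $d_n$ from $\xi_n$ to the curve $\xi$ tends to $0$. Let $\xi(s_n)$ be a nearest point, so that $\xi_n-\xi(s_n)$ is orthogonal to $\xi'(s_n)$. We expand ${\rm d}L$ at $\xi(s_n)$. By Lemma \ref{lem:circle}, there is a constant $C$ such that, for large $n$,
\[
d_n\le C\,|{\rm d}L_{\xi_n}|,\qquad|{\rm d}L_{\xi_n}(\xi'(s_n))|\le Cd_n^2 .
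\]
By \eqref{eq:form}, ${\rm d}L_{\xi_n}=\e_n\omega_{\xi_n}$. The forms $\omega_{\xi_n}$ are bounded, and $|\omega_{\xi_n}(\xi'(s_n))|$ is bounded away from $0$ by Lemma \ref{lem:drift}. Hence, with a larger constant, $d_n\le C\e_n$ and $0<\e_n\le Cd_n^2$. This gives $d_n\ge C^{-2}$, a contradiction.
\end{proof}

\begin{remark}
By \eqref{eq:form} and the implicit function theorem, a positive maximizer with nonsingular Hessian is a limit of solutions as $\e\to0$. So an example with fixed data and positive maximizers needs a degenerate direction, and $\mX_r$ has exactly one.
\end{remark}

\section{A lower bound for mixture models of categorical distributions}\label{sec:cat}
We now fix $S\ge2$, $\kappa>0$ and $\e>0$. The data will be a small perturbation of the following model. A wheel with $S$ equal sectors of different colours is turned by a random angle, and each coordinate records the colour seen at a given position.

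Let $\T=\R/2\pi\mathbb Z$, let $J\ge1$ be an integer and set
\[
\varphi(s)=(\cos js,\sin js)_{j=1}^J\in\R^{2J},\qquad Y=\text{convex hull of }\varphi(\T).
\]
To a trigonometric polynomial $u=u_0+u_1\cdot\varphi$ we associate the affine function $u[y]=u_0+u_1\cdot y$. If $y$ is the mean of $\varphi$ under a probability measure on $\T$, then $u[y]$ is the mean of $u$ under that measure.

A \emph{feature} is a map $v:\T\to\mS$ whose entries are trigonometric polynomials of degree at most $J$. The set $\cV$ of the features is compact. A measure on $\cV$ is \emph{invariant} if it is preserved by all the shifts $v\mapsto v(\cdot+t)$. We write $\|\cdot\|$ for the total variation norm.

Since $G(T_1)(1)<1$, we can fix a positive $b\in\mS$ near $T_1$ such that
\begin{equation}\label{eq:b}
b(2)=\dots=b(S),\qquad b(1)>G(b)(1).
\end{equation}
Let $g(s)=\sum_{j=1}^J(1+\sin js)/j\ge0$. For $\tau\in[0,1]$, $v\in\cV$ and $y\in Y$, define
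\begin{equation}\label{eq:Phi}
\vartheta_\tau(v;y)=\frac{v[y]+\tau g[y]\,b}{1+\tau g[y]}\in\mS,\qquad
\Phi_\tau(v;y)=\big(v'[y]+\tau g'[y]\,b\big)\cdot\ell\big(\vartheta_\tau(v;y)\big).
\end{equation}
For a signed measure $\sigma$ on $\cV$, let $\Phi_\tau(\sigma;y)=\int\Phi_\tau(v;y)\,d\sigma(v)$.

Below, $y$ describes the angles of the points in a cluster, and $\Phi_\tau(\sigma;y)$ measures the drift of that cluster along the circle. We shall see that at a solution the total drift of the clusters is at most a small error. The next result, proved in Appendix \ref{sec:app}, gives a positive drift to every cluster with $y$ away from $0$, up to a linear term which cancels in the total.

\begin{proposition}\label{prop:key}
Let $\sigma_0$ be an invariant probability measure on $\cV$ and let $\d'\in(0,1)$. There are $\tau\in(0,\d')$, a probability measure $\sigma$ on $\cV$ with $\|\sigma-\sigma_0\|\le\d'$, and constants $a>0$, $a'\in\R$ such that
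\[
\Phi_\tau(\sigma;y)\ge a\,(|y|^2-\d')+a'g''[y]\qquad\text{for all }y\in Y .
\]
\end{proposition}

For $K\ge2$ we set
\[
\Gamma(K,S)=\log\min(K,S)-\frac{\min(K,S)}{2\max(K,S)} .
\]

\begin{theorem}\label{thm:cat}
Let $S\ge2$ and $\kappa,\e,\d>0$. There are integers $K_0,n_0$ and a constant $c_0>0$ with the following property. For every $D\ge n_0$ there is a mixture on $\cS^D$ with $K_0$ components such that, with probability at least $1-e^{-c_0N}$, an i.i.d.\ sample of size $N\ge n_0$ from it satisfies both of the following.
\begin{itemize}
\item[(i)] For every $K\le\min(c_0N,e^{c_0D})$, every solution of \eqref{eq:MFG}-\eqref{eq:costs} satisfies
\[
\frac1D\sum_{k,d}\a_k|\pi_k^d-\bar\pi|_1\le\d\qquad\text{and}\qquad L\le-\log S+\d .
\]
\item[(ii)] For every $K\ge2$, we have $L_K^*\ge-\log S+\Gamma(K,S)-\d$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix an integer $K_1\ge\max(S,S/\d)$. The other parameters are chosen in this order: $J$ large, $\d'$ small, $K_0$ large, $\zeta\in(0,\d'/2)$ small, $n_0$ large. The letter $C$ denotes constants which depend only on $S,\kappa,\e,J$.

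\medskip\noindent\emph{Step 1: the mixture.}
Let $W(s)=T_i$ for $2\pi(i-1)/S\le s<2\pi i/S$, and let $W_J$ be the Fej\'er mean of $W$ of degree $J$. It is a feature with $W_J[0]=\bar\pi$, and $W_J\to W$ in $L^1(\T)$ as $J\to\infty$. Let $\sigma_0$ be the law of a uniformly distributed shift of $W_J$, and take $\tau,\sigma,a,a'$ from Proposition \ref{prop:key}.

Choose features $v^1,v^2,\dots$ such that the empirical measure $\sigma_D$ of the first $D$ converges weakly to $\sigma$. By compactness, the integrals in $v$ of a continuous function on $\cV\times Y$ then converge uniformly in $y$.

Let $K_0>\max(J,2\pi)$ and $h=2\pi/K_0$. Sums over $s$ run over the $K_0$ multiples of $h$ in $\T$. Set $f=1+\tau g$ and $Z=\sum_sf(s)$, so that $1\le f\le C$ and $Z\ge K_0$. The mixture has one component for each $s$, with weight $f(s)/Z$ and marginals
\[
q^d(s)=\frac{v^d(s)+\tau g(s)\,b}{f(s)},\qquad d=1,\dots,D .
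\]
Let $s_n$ be the component which generates $x_n$, and let $N_s$ be the number of $n$ with $s_n=s$.

\medskip\noindent\emph{Step 2: the sampling error.}
Let $\bar K$ be the largest integer with $\log\bar K\le\zeta^2D/8$ and $\bar KS\le\zeta^2N/8$. For $n_0$ large we have $\bar K\ge K_1$. An \emph{assignment} is a stochastic matrix $(\g_{nk})$ with $N$ rows and at most $\bar K$ columns. We consider the event on which
\begin{equation}\label{eq:counts}
\Big|\frac{N_s}N-\frac{f(s)}Z\Big|\le\zeta\,\frac{f(s)}Z\qquad\text{for all }s
\end{equation}
and, for all assignments and all vectors $z_k^d\in[-1,1]^S$,
\begin{equation}\label{eq:noise}
\frac1{ND}\sum_{n,k,d}\g_{nk}\,\big(T_{x_n^d}-q^d(s_n)\big)\cdot z_k^d\le\zeta .
\end{equation}
The left side of \eqref{eq:noise} is bilinear, so it suffices to check $\bar K^N2^{\bar KDS}\le e^{\zeta^2ND/4}$ pairs of extreme points. Given the $s_n$, for each pair it is the average of $ND$ independent centred variables, each with values in an interval of length $2$. By Hoeffding's inequality \cite{hoeff}, it exceeds $\zeta$ with probability at most $e^{-\zeta^2ND/2}$. Likewise, \eqref{eq:counts} fails with probability at most $2K_0e^{-2\zeta^2N/Z^2}$. So, for a small $c_0\le\zeta^2/(8S)$ and $n_0$ large, the event has probability at least $1-e^{-c_0N}$. From now on we assume that it occurs.

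For an assignment without zero columns, set
\begin{gather*}
\a_k=\frac1N\sum_n\g_{nk},\qquad\th_k^d=\frac1{N\a_k}\sum_n\g_{nk}T_{x_n^d},\qquad\bar\g_k(s)=\frac1{N_s}\sum_{n:\,s_n=s}\g_{nk},\\
m_k=\frac1Z\sum_s\bar\g_k(s),\qquad y_k=\frac1{Zm_k}\sum_s\bar\g_k(s)\varphi(s)\in Y .
\end{gather*}
Then $\sum_km_k\le1$, $\a_k\le Cm_k$ and, for every trigonometric polynomial $u$ of degree at most $J$,
\begin{equation}\label{eq:moments}
\frac1Z\sum_s\bar\g_k(s)u(s)=m_k\,u[y_k].
\end{equation}
Taking suitable signs as $z_k^d$ in \eqref{eq:noise}, we find
\[
\frac1D\sum_{k,d}\Big|\sum_s\frac{N_s}N\,\bar\g_k(s)\big(\th_k^d-q^d(s)\big)\Big|_1\le\zeta .
\]
Replacing $N_s/N$ by $f(s)/Z$ changes the left side by at most $2\zeta$. By \eqref{eq:moments} and $f[y_k]\ge1$, we obtain
\begin{equation}\label{eq:centres}
\frac1D\sum_{k,d}m_k\big|\th_k^d-\vartheta_\tau(v^d;y_k)\big|_1\le3\zeta .
\end{equation}
Since $\zeta,\tau<\d'$, it follows that
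\begin{equation}\label{eq:centres2}
\frac1D\sum_{k,d}\a_k\big|\th_k^d-v^d[y_k]\big|_1\le C\d' .
\end{equation}

\medskip\noindent\emph{Step 3: the total drift of a solution.}
Consider a solution with $K\le\bar K$ and the assignment $\g_{nk}=\g_k(x_n)$. Its weights and frequencies are the $\a_k$ and $\th_k^d$ of Step 2. We compare the responsibilities of each point with those of the preceding angle and sum around the circle. This is the cyclic monotonicity argument of mechanism design \cite{rochet}.

We have $\a_k\ge\bar\g_k(s)N_s/N\ge\bar\g_k(s)/(2Z)$ for every $s$. Hence \eqref{eq:jensen}, with $\g'=\bar\g(s_n-h)$, gives
\begin{equation}\label{eq:deviation}
\sum_k\big(\bar\g_k(s_n-h)-\g_{nk}\big)\log\pi_k(x_n)\le\log(2Z).
\end{equation}
Here $\log\pi_k(x_n)=\sum_dT_{x_n^d}\cdot\ell(\th_k^d)$, and $\ell$ is bounded on $\mS$. Introduce the trigonometric polynomials
\[
u_k(s)=\frac{f(s)}D\sum_dq^d(s)\cdot\ell(\th_k^d)=\frac1D\sum_d\big(v^d(s)+\tau g(s)b\big)\cdot\ell(\th_k^d),
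\]
which satisfy $|u_k|+|u_k''|\le C$. We sum \eqref{eq:deviation} over $n$ and divide by $ND$. We apply \eqref{eq:noise} to the two assignments $\g_{nk}$ and $\bar\g_k(s_n-h)$, and then we use \eqref{eq:counts}. The result is
\[
\frac1Z\sum_{s,k}\big(\bar\g_k(s-h)-\bar\g_k(s)\big)u_k(s)\le C\zeta+\frac{\log(2Z)}D .
\]
The left side equals $Z^{-1}\sum_{s,k}\bar\g_k(s)(u_k(s+h)-u_k(s))$. By Taylor's formula and \eqref{eq:moments}, it is at least $h\sum_km_ku_k'[y_k]-Ch^2$. Since $\ell$ is Lipschitz on $\mS$, \eqref{eq:centres} allows us to replace $\th_k^d$ by $\vartheta_\tau(v^d;y_k)$ in $u_k'[y_k]$, at a total cost $C\zeta$. Therefore
\begin{equation}\label{eq:total}
\sum_km_k\Phi_\tau(\sigma_D;y_k)\le Ch+\frac1h\Big(C\zeta+\frac{\log(2Z)}D\Big).
\end{equation}

\medskip\noindent\emph{Step 4: proof of (i).}
Choose $K_0$, then $\zeta$, then $n_0$, so that the right side of \eqref{eq:total} and $\sup_y|\Phi_\tau(\sigma_D;y)-\Phi_\tau(\sigma;y)|$ are both at most $a\d'/2$. Since $K_0>J$, \eqref{eq:moments} gives $\sum_km_kg''[y_k]=Z^{-1}\sum_sg''(s)=0$. Proposition \ref{prop:key} now yields
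\[
\sum_km_k|y_k|^2\le2\d' .
\]
For large $D$ we also have $\int|v[0]-\bar\pi|_1\,d\sigma_D\le3\d'$, because the integrand vanishes $\sigma_0$-almost everywhere. Together with \eqref{eq:centres2} and the Cauchy-Schwarz inequality, these bounds give
\[
\frac1D\sum_{k,d}\a_k|\th_k^d-\bar\pi|_1\le C\sqrt{\d'} .
\]
The same estimate holds for $\pi_k^d=G(\th_k^d)$, since $G$ is Lipschitz and $G(\bar\pi)=\bar\pi$. By \eqref{eq:jensen} and the inequality $\log t\le t-1$,
\[
L\le\frac1D\sum_{k,d}\a_k\,\th_k^d\cdot\log\pi_k^d\le-\log S+\frac SD\sum_{k,d}\a_k|\pi_k^d-\bar\pi|_1 .
\]
So (i) holds if $\d'$ is small enough.

\medskip\noindent\emph{Step 5: proof of (ii).}
The value $L_K^*$ is nondecreasing in $K$, and $\Gamma(K,S)\le\log S\le\Gamma(K_1,S)+\d/2$. It is thus enough to prove (ii) for $K\le K_1$, with $\d/2$ in place of $\d$.

Divide $\T$ into $K$ equal arcs $I_k$ and assign $x_n$ to the arc containing $s_n$. Let $\a_k,\th_k^d,y_k$ be the quantities of Step 2 for this assignment. Applying \eqref{eq:jensen} to the mixture with weights $\a_k$ and marginals $\th_k^d$, we get
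\begin{equation}\label{eq:arcs}
L_K^*\ge-\frac1D\sum_{k,d}\a_kH(\th_k^d)-\frac{\log K}D .
\end{equation}
In the sum we replace successively
\begin{itemize}
\item $\th_k^d$ by $v^d[y_k]$, using \eqref{eq:centres2} with $\d'$ small;
\item $\sigma_D$ by $\sigma$ and then by $\sigma_0$, with $D$ large and $\d'$ small;
\item $y_k$ by the mean of $\varphi$ on $I_k$, with $K_0$ large;
\item $W_J$ by $W$, with $J$ large in terms of $S$, $K_1$ and $\d$ only.
\end{itemize}
Since $H$ is bounded and uniformly continuous, each replacement changes the right side of \eqref{eq:arcs} by at most $\d/10$. We may also assume $(\log K_1)/D\le\d/10$. So $L_K^*\ge-\bar H-\d/2$, where $\bar H$ is the expected entropy of the mean of $W$ on a uniformly placed arc of length $2\pi/K$.

To compute $\bar H$, rescale the circle to length one and set $l_1=1/\max(K,S)$, $l_2=1/\min(K,S)$. Note that $l_1+l_2\le1$. As the arc moves, the length $o(t)$ of its intersection with a given sector rises from $0$ to $l_1$ with slope one, stays equal to $l_1$ on an interval of length $l_2-l_1$, and falls back to $0$ with slope $-1$. Hence $\int o\,dt=l_1l_2=1/(KS)$ and $-\int o\log o\,dt=-l_1l_2\log l_1+l_1^2/2$. We conclude that
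\[
\bar H=-S\int Ko\log(Ko)\,dt=-\log K-\log l_1+\frac{l_1}{2l_2}=\log S-\Gamma(K,S).\qedhere
\]
\end{proof}

\begin{remark}
The integer $K_0$ does not depend on $N$ and $D$. When these are large, (i) applies to $K=K_0$, so the collapse also occurs for a correctly specified model.
\end{remark}

\section{Sharpness of the bounds and examples}\label{sec:sharp}
In this section $\kappa=1$. We define
\[
\Delta(\e,K,S)=\sup_{D,\,N,\,\mX}\ \inf\big\{L_K^*-L(\xi):\ \xi\text{ is a solution with $K$ populations}\big\}.
\]
A maximizer of $L$ can be taken with positive weights, by splitting a component if necessary, and it is then a fixed point of EM. Hence $\Delta(0,K,S)=0$.

\begin{theorem}\label{thm:gap}
Let $\kappa=1$. For every $\e>0$ and $K,S\ge2$,
\[
\Gamma(K,S)\le\Delta(\e,K,S)\le\min(\log S,\ \log K+\Lambda_\e).
\]
In particular, $\sup_K\Delta(\e,K,S)=\log S$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{thm:cat}, since $\d$ is arbitrary.

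For the upper bound, let $\bar\th^d$ be the empirical distribution of the $d$-th coordinate. The mixture with $\a_k=1/K$ and $\pi_k^d=G(\bar\th^d)$ is a solution. By \eqref{eq:trivial}, it satisfies $L\ge-\log S$ and $L\ge-D^{-1}\sum_dH(\bar\th^d)-\Lambda_\e$. On the other hand, $L_K^*\le0$. Moreover, let $\b_k=N^{-1}\sum_n\g_k(x_n)$ and $\th_k^d$ be computed at a maximizer with positive weights, so that $\bar\th^d=\sum_k\b_k\th_k^d$. Then \eqref{eq:jensen} gives
\[
L_K^*\le-\frac1D\sum_{k,d}\b_kH(\th_k^d)\le-\frac1D\sum_dH(\bar\th^d)+\log K .\qedhere
\]
\end{proof}

For example, if $S=2$, then $\Delta\le\log2\approx0.693$, while $\Delta\ge0.193$ for $K=2$ and $\Delta\ge0.593$ for $K=10$. If $S=256$ and $K=10$, the sizes of the Fashion-MNIST problem described in \cite{source}, then $2.283\le\Delta\le2.303+\Lambda_\e$. The upper bound comes from the solution with identical components. So, when $K$ and $S$ are far apart and $\e$ is small, the guarantee given by this trivial solution is nearly the best possible. We do not determine the exact value of $\Delta$ for given $K$ and $S$.

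We end by showing that the loss is not due to the smoothing of the components by $G$. It becomes small if the same smoothing is accounted for in the responsibilities.

\begin{proposition}\label{prop:repair}
Let $\kappa=1$ and $\e>0$. In \eqref{eq:resp}-\eqref{eq:MFG}, take $\g_k(x)$ proportional to $\a_k\pi_k(x)\exp(-\e\sum_dR(\pi_k^d))$. Then, for every data set and every $K$, the modified system has a solution with $L\ge L_K^*-\Lambda_\e$.
\end{proposition}
\begin{proof}
The function $e^{-\e R}$ extends continuously by $0$ to the boundary of $\mS$. Hence
\[
L_\e=\frac1{ND}\sum_n\log\sum_k\a_k\pi_k(x_n)\,e^{-\e\sum_dR(\pi_k^d)}
\]
has a maximizer. Each of its components with positive weight is positive, since otherwise we could increase $L_\e$ by moving that weight to a positive component. We remove the components with zero weight and split another one, so that all the $K$ weights are positive. As in Lemma \ref{lem:form}, the equation ${\rm d}L_\e=0$ is then \eqref{eq:fixed} with the new responsibilities. At this point $L\ge\max L_\e$. Finally, applying \eqref{eq:smooth} to the marginals of a maximizer of $L$, we get $\max L_\e\ge L_K^*-\Lambda_\e$.
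\end{proof}

\appendix
\section{A distribution of features with positive drift}\label{sec:app}
We prove Proposition \ref{prop:key}. Constants, including those in $O(\cdot)$, depend only on $S,\kappa,\e,J$, and all the estimates are uniform in $y\in Y$.

The measure $\sigma$ is obtained by adding two small families of features to $\sigma_0$. The first creates a drift of order $\tau\rho^2$, where $\rho$ is a small parameter. The second cancels the much larger term of order $\tau$ which is due to the unequal weights $f(s)$. We produce polynomials from finite differences of a single analytic function, a device taken from the approximation theory of neural networks \cite{mhaskar}.

Let $\cR_t$ be the rotation of $\R^{2J}$ such that $\varphi(s+t)=\cR_t\varphi(s)$. It preserves $Y$, and $u(\cdot+t)[y]=u[\cR_ty]$. We set $\partial U(y)=\frac d{dt}U(\cR_ty)|_{t=0}$, so that $\partial(u[y])=u'[y]$. For a signed measure $\l$ on $\cV$, let $\l_t$ be its image under the shift by $t$. From \eqref{eq:Phi},
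\begin{equation}\label{eq:basic}
\Phi_\tau(\l;y)=\Phi_0(\l;y)+O(\tau\|\l\|),\qquad\Phi_0(\l_t;y)=\Phi_0(\l;\cR_ty).
\end{equation}
Let $\cK(t)=\sum_{|j|\le2J}e^{{\rm i}jt}$ be the Dirichlet kernel, and set
\[
\l^\sharp=\frac1{2\pi}\int_\T\cK(t)\,\l_t\,dt,\qquad\l^+=\frac{4J+1}{2\pi}\int_\T|\l|_t\,dt .
\]
The measure $\l^+$ is invariant, $\l^++\l^\sharp\ge0$, and both $\l^\sharp$ and $\l^+$ have norm at most $(4J+1)\|\l\|$.

\begin{lemma}\label{lem:inv}
Let $\sigma$ be an invariant measure and $B_\sigma(y)=\int b\cdot\ell(v[y])\,d\sigma(v)$. Then $B_\sigma(\cR_ty)=B_\sigma(y)$ and
\[
\Phi_\tau(\sigma;y)=\tau g'[y]B_\sigma(y)+O(\tau^2\|\sigma\|).
\]
\end{lemma}
\begin{proof}
The first claim follows from the invariance of $\sigma$. For fixed $v$ and $y$, the map $t\mapsto\vartheta_\tau(v(\cdot+t);y)$ is a closed curve in $\mS$ with velocity $v'(\cdot+t)[y]/(1+\tau g[y])$. By \eqref{eq:exact}, the term $v'[y]\cdot\ell(\vartheta_\tau(v;y))$ therefore has mean zero over the shifts of $v$, and its integral against $\sigma$ vanishes. In the other term of \eqref{eq:Phi} we use $\vartheta_\tau(v;y)=v[y]+O(\tau)$.
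\end{proof}

Let $w=(1,-\frac1{S-1},\dots,-\frac1{S-1})$, and consider the real analytic functions
\[
\eta(z)=w\cdot\ell(b+zw),\qquad\chi(z)=b\cdot\ell(b+zw).
\]
If $u$ is a trigonometric polynomial of degree at most $J$ and $z$ is small, then $b+zuw$ is a feature. With $f=1+\tau g$, we have
\begin{equation}\label{eq:small}
\Phi_\tau(b+zuw;y)=z\,u'[y]\,\eta\Big(\frac{z\,u[y]}{f[y]}\Big)+\tau g'[y]\,\chi\Big(\frac{z\,u[y]}{f[y]}\Big).
\end{equation}

\begin{lemma}\label{lem:eta}
The number $\b=\chi'(0)$ is positive. The Taylor series $\sum_p\eta_pz^p$ of $\eta$ has a finite radius of convergence.
\end{lemma}
\begin{proof}
The last $S-1$ entries of $G(b+zw)$ are equal, so $e^{\eta(z)}$ is the ratio of its first two entries. By \eqref{eq:foc},
\begin{equation}\label{eq:eta}
\frac{e^\eta-1}{e^\eta+S-1}+\e\eta=\kappa\,\frac{S(b(1)+z)-1}{S-1}.
\end{equation}
In particular $\eta'>0$. Differentiating $\sum_iG(b+zw)(i)=1$, we see that the derivative of $\ell(b+zw)$ at $z=0$ is orthogonal to $G(b)$. Since $b-G(b)=(b(1)-G(b)(1))w$, we get $\b=(b(1)-G(b)(1))\eta'(0)$, which is positive by \eqref{eq:b}.

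Suppose that $\eta$ extends to an entire function. Then \eqref{eq:eta}, with the denominator cleared, holds on $\mathbb C$. It follows that $e^\eta+S-1$ never vanishes, and that $\eta(z)$ determines $z$. An injective entire function is affine and nonconstant. But then $e^\eta$ takes the value $1-S$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:nu}
For integers $1\le p\le M$ there is a signed measure $\nu_{p,M}$ on $[0,1]$, of norm at most $11^M$, whose integral against any polynomial of degree at most $M$ is the coefficient of $z^p$ in that polynomial. If $\Xi=\sum_i\Xi_iz^i$ is holomorphic and bounded by $1$ for $|z|<121$, then
\[
\Big|\int\Xi\,d\nu_{p,M}-\Xi_p\Big|\le11^{-M}.
\]
\end{lemma}
\begin{proof}
Give to the node $i/M$, $0\le i\le M$, the coefficient of $z^p$ in its Lagrange polynomial. This coefficient is at most $2^MM^M/(i!(M-i)!)$ in absolute value, so the norm is at most $4^MM^M/M!\le(4e)^M\le11^M$. By Cauchy's estimates, $\Xi$ differs on $[0,1]$ from its Taylor polynomial of degree $M$ by at most $121^{-M}$.
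\end{proof}

For a polynomial $U$, let $|U|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

\begin{lemma}\label{lem:poly}
There are a constant $C$ and infinitely many integers $p$ with the following property. For every real polynomial $U$ on $\R^{2J}$ of degree at most $p$ and every $M\ge p$, there is a signed measure $\l$ on $\cV$ such that
\[
\|\l\|\le C^p\,11^M|U|_1,\qquad|\Phi_0(\l;y)-\partial U(y)|\le C^p\,11^{-M}|U|_1\quad\text{on }Y .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:eta}, there is $C_1$ such that $|\eta_{p-1}|\ge C_1^{-p}$ for infinitely many $p$. Fix one of them. A monomial of degree at most $p$ is a product $X_1\cdots X_p$, where each factor is either $1$ or a coordinate of $y$. We use the polarization identity
\[
X_1\cdots X_p=\frac{p^p}{p!}\,2^{-p}\sum_{\epsilon\in\{\pm1\}^p}\epsilon_1\cdots\epsilon_p\Big(\frac{\epsilon_1X_1+\dots+\epsilon_pX_p}p\Big)^p .
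\]
Since $p^p/p!\le e^p$, it suffices by linearity to obtain the two bounds, without the factor $|U|_1$, for $U(y)=u[y]^p$ with $|u|\le1$ and $|u'|\le J$ on $\T$.

Fix $z_0>0$ such that $b\pm z_0w\in\mS$ and $\eta$ is holomorphic and bounded for $|z|<121z_0$. By \eqref{eq:small}, for $z\in[0,1]$,
\[
\Phi_0(b+zz_0uw;y)=zz_0\,u'[y]\,\eta(zz_0u[y]).
\]
The right side is holomorphic and bounded by a constant for $|z|<121$. Its coefficient of $z^p$ is $z_0^p\eta_{p-1}\,\partial U(y)/p$. We take as $\l$ the image of $\nu_{p,M}$ under $z\mapsto b+zz_0uw$, multiplied by $p/(z_0^p\eta_{p-1})$, and apply Lemma \ref{lem:nu}.
\end{proof}

\begin{lemma}\label{lem:correct}
There are an integer $A\ge1$ and a sequence of positive numbers $\rho\to0$ with the following property. For each $\rho$ in the sequence and each invariant measure $\sigma$ with $\|\sigma\|\le2$, there is a signed measure $\l$ with $\|\l\|\le\rho^{-A}$ and
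\begin{equation}\label{eq:correct}
\Phi_0(\l^\sharp;y)=-g'[y]B_\sigma(y)+\b\rho^2\Big(\frac{|y|^2}2-g'[y]^2\Big)+O(\rho^3).
\end{equation}
\end{lemma}
\begin{proof}
Since $g'=\sum_{j=1}^J\cos js$, the mean of $g'[\cR_ty]^2$ over $t$ is $|y|^2/2$. So $Q_0(y)=|y|^2/2-g'[y]^2$ has mean zero on each orbit. An integration by parts shows that the quadratic form $Q_1(y)=\frac1{2\pi}\int_0^{2\pi}t\,Q_0(\cR_ty)\,dt$ satisfies $\partial Q_1=Q_0$.

The function $b\cdot\ell(\cos t_1,\dots,\cos t_S)$ is periodic, even in each variable and real analytic. Hence its cosine coefficients decay exponentially. The Chebyshev polynomial of degree $n$ has norm $|\cdot|_1$ at most $3^n$. Truncating the series, we obtain $c_1>0$ and, for every $p$, a polynomial $P_p$ of degree less than $p$ such that
\[
|P_p|_1\le C\,3^p,\qquad|P_p-b\cdot\ell|\le Ce^{-3c_1p}\quad\text{on }[-1,1]^S .
\]
Let $p\ge2$ run over the integers of Lemma \ref{lem:poly}, let $\rho=e^{-c_1p}$, and set
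\[
U(y)=-g[y]\int P_p(v[y])\,d\sigma(v)+\b\rho^2Q_1(y).
\]
The coefficients of the affine maps $v[y]$ are bounded uniformly on $\cV$. So $U$ has degree at most $p$ and $|U|_1\le C^p$. The integral is invariant under $\cR_t$. Therefore $\partial U=\Psi+O(\rho^3)$ on $Y$, where $\Psi=-g'[y]B_\sigma+\b\rho^2Q_0$.

Apply Lemma \ref{lem:poly} with $M=A_0p$, where the integer constant $A_0$ is so large that the error is at most $\rho^3$. We get $\Phi_0(\l;y)=\Psi(y)+O(\rho^3)$ and $\|\l\|\le\rho^{-A}$, with $A$ independent of $p$ and $\sigma$. Finally, $t\mapsto\Psi(\cR_ty)$ is a trigonometric polynomial of degree at most $2J$, so its mean against $\cK$ is $\Psi(y)$. The second identity in \eqref{eq:basic} now gives \eqref{eq:correct}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Take $A$ and a small $\rho$ from Lemma \ref{lem:correct}, and set
\[
\tau=\rho^{A+3},\qquad M=A+4 .
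\]
Let $\mu$ be the image of $\rho\,\nu_{1,M}$ under the map $z\mapsto b+\rho zg'w$, which takes $[0,1]$ into $\cV$ when $\rho$ is small. Since $M$ is a constant, $\|\mu\|=O(\rho)$.

Let $u=g'(\cdot+t)$ and let $\Xi(z)$ be the right side of \eqref{eq:small}. Taylor's formula of order $M$ and Lemma \ref{lem:nu} give, uniformly in $t$,
\[
\Phi_\tau(\mu_t;y)=\rho\int\Xi(\rho z)\,d\nu_{1,M}(z)
=\rho^2\Big(\eta(0)\,u'[y]+\tau\b\,\frac{g'[y]\,u[y]}{f[y]}\Big)+O(\rho^{M+2}).
\]
The main term is linear in $u$, and the mean of $g'(\cdot+t)$ against $\cK$ is $g'$. Moreover $f[y]=1+O(\tau)$ and $\rho^{M+2}=\tau\rho^3$. Hence
\begin{equation}\label{eq:ratchet}
\Phi_\tau(\mu^\sharp;y)=\rho^2\eta(0)\,g''[y]+\tau\b\rho^2g'[y]^2+O(\tau\rho^3).
\end{equation}

The measure $\sigma_1=\sigma_0+\mu^+$ is invariant, and $\|\sigma_1\|\le2$ for small $\rho$. Let $\l$ be given by Lemma \ref{lem:correct} for $\sigma_1$, and define
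\[
\widetilde\sigma=\sigma_1+\mu^\sharp+\tau(\l^++\l^\sharp).
\]
Then $\widetilde\sigma\ge\sigma_0$ and $\|\widetilde\sigma-\sigma_0\|=O(\rho)$. We have $\tau^2(1+\|\l\|)=O(\tau\rho^3)$. So Lemma \ref{lem:inv}, \eqref{eq:basic} and \eqref{eq:correct} give
\begin{align*}
\Phi_\tau(\sigma_1;y)&=\tau g'[y]B_{\sigma_1}(y)+O(\tau\rho^3),\\
\tau\,\Phi_\tau(\l^+;y)&=O(\tau\rho^3),\\
\tau\,\Phi_\tau(\l^\sharp;y)&=-\tau g'[y]B_{\sigma_1}(y)+\tau\b\rho^2\Big(\frac{|y|^2}2-g'[y]^2\Big)+O(\tau\rho^3).
\end{align*}
Adding these three identities to \eqref{eq:ratchet}, we find
\[
\Phi_\tau(\widetilde\sigma;y)=\frac{\tau\b\rho^2}2\big(|y|^2+O(\rho)\big)+\rho^2\eta(0)\,g''[y].
\]
Since $\b>0$, the probability measure $\sigma=\widetilde\sigma/\|\widetilde\sigma\|$ has the required properties when $\rho$ is small enough.
\end{proof}

\end{document}
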